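# ALMOST EVERYWHERE NORMALITY OF NEAREST NEIGHBOR DENSITY ESTIMATORS AND THE CONVEXITY OF THE NORM

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** Suppose that $X_1,X_2,\ldots$ are independent observations from a density $f$ with respect to Lebesgue measure $\lambda$ on $R^p$. Fix a norm $\|\cdot\|$, write $S(z,r)$ for its closed ball with center $z$ and radius $r$, and put $c=\lambda\{S(0,1)\}$. Choose integers $k=k(n)$ with

$$1\le k\le n,\qquad k\to\infty,\qquad k/n\to0, \tag{1.1}$$

and let $R$ be the distance from $z$ to the $k$th nearest of $X_1,\ldots,X_n$. For a bounded density $K$ vanishing outside $S(0,1)$, the nearest neighbor estimator is

$$f_n(z)=\frac1{nR^p}\sum_{i=1}^nK\Big(\frac{z-X_i}{R}\Big).$$

The uniform kernel gives the estimator $g_n(z)=k/(ncR^p)$ of Loftsgaarden and Quesenberry [7].

Moore and Yackel [9] proved that $f_n(z)$ is asymptotically normal when $f$ is continuous and positive at $z$ and $k$ grows slowly enough. They admitted any norm, suggested the maximum norm as an option, and noted that the choice played no part in their arguments. The later central limit theorems known to us [8], [1], [2] also require smoothness at $z$. Consistency, however, holds almost everywhere for every density [2]. Moreover, by Lindeberg's theorem the fixed bandwidth estimator is asymptotically normal about its mean at every Lebesgue point where $f>0$. We ask whether the norm is still immaterial to the normality of $f_n$ when smoothness of $f$ is dropped.

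To set the bias aside, put

$$H(r)=\int_{S(z,r)}f\,d\lambda,\qquad \phi(r)=\int K(u)f(z-ru)\,du,$$

and let $r_n$ be the least solution of $H(r)=k/n$. The statement to be examined is

$$\mathcal L\{k^{1/2}(f_n(z)-\phi(r_n))\}\to N\Big(0,\;cf^2(z)\int K^2\Big). \tag{1.2}$$

Unless $\lambda$ is named, "almost every $z$" refers to the distribution of $X_1$.

It turns out that the norm matters. Call it *convex of power $s$* if, for some $c_0>0$,

$$\|(x+y)/2\|\le1-c_0\|x-y\|^s\qquad\text{for all }x,y\in S(0,1). \tag{1.3}$$

The Euclidean norm has power 2, which is the least possible when $p\ge2$. The $\ell_s$ norm has power $s$ for $s\ge2$. Our main conclusions are these.

(A) If the norm is convex of power $s<p^2-p-1$, then (1.2) holds at almost every $z$. This is so for every density when $K$ is Lipschitz on $R^p$, and for every bounded density when $K$ is uniform.

(B) For $p\ge2$ and every $s>p^2+p$ there is a norm of power $s$ with the following property. If $K$ is continuous and positive at $0$ and $k(n)$ is nondecreasing, there is a bounded density for which, at almost every $z$, no centering and scaling make $f_n(z)$ asymptotically normal. Every polyhedral norm, including the maximum norm, has the same property.

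Thus convexity alone ceases to guarantee normality at a power $p^2+O(p)$. We do not settle the powers between the two bounds, and (A) has content only for $p\ge3$.

Section 2 derives (1.2) from an inequality for maximal averages over the spheres of the norm. Such inequalities go back to Stein [13] and Bourgain [3], and are well developed for smooth surfaces (see [11] and the account in [5]). Without smoothness, the best criterion we know is that of Rubio de Francia [10], which requires Fourier decay of order greater than $1/2$. Condition (1.3) guarantees order at most $(p-1)/s$, so that route stops at $s<2(p-1)$. Section 3 reaches $s<p^2-p-1$, and so proves (A).

Sections 4 and 5 prove (B). The obstruction is a set of small measure containing a sphere about every point. For squares such sets are known; see Keleti, Nagy and Shmerkin [6]. Their existence for norms satisfying (1.3) appears to be new. Section 6 shows that for the uniform kernel, bounded densities and nondecreasing $k(n)$, the maximal inequality is necessary as well as sufficient.

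Throughout, $C$ denotes a positive constant which may change from line to line, $|x|$ is Euclidean length, and $x=(x',x_p)$ with $x'\in R^{p-1}$.

**2. *Asymptotic normality from a maximal inequality.*** Let $\Sigma$ be the unit sphere of the norm, and let $\nu$ be the probability measure on $\Sigma$ for which

$$\int h\,d\lambda=pc\int_0^\infty r^{p-1}\int h(r\theta)\,\nu(d\theta)\,dr .$$

Put $Mh(z)=\sup_{r>0}\int h(z+r\theta)\,\nu(d\theta)$. The inequality we need is that for every $\gamma>0$,

$$\lambda\{Mh>\gamma\}\le C_\gamma\int h\,d\lambda\quad\text{for all continuous, compactly supported }h\text{ with }0\le h\le1. \tag{2.1}$$

For the familiar curved norms this follows from known results. Let $\psi$ be a smooth cutoff supported where $\Sigma$ is $C^\infty$ and has a nonzero principal curvature. The analog of $M$ formed with $\psi\,d\nu$ is then bounded on $L^q$ for $q>2$ ([3], [11]; see [5, Sections 1 and 3]). If such points have full $\nu$-measure, take $0\le\psi\le1$ with $\int\psi\,d\nu>1-\gamma/2$, and Chebyshev's inequality gives (2.1). This covers the $\ell_s$ norms for $1<s<\infty$ and $p\ge2$.

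The variable $U=H(R)$ is the $k$th order statistic of $n$ uniform variables. Hence, whatever $f$ and $z$ may be,

$$\mathcal L\{k^{1/2}\log(nU/k)\}\to N(0,1) \tag{2.2}$$

(see [9, Section 3]). The next lemma is the conditioning argument of [9] with a random centering.

LEMMA 1. *For any norm, if $z$ is a Lebesgue point of $f$ and $f(z)>0$, then (1.2) holds with $\phi(R)$ in place of $\phi(r_n)$.*

PROOF. Given $R$, the $k-1$ observations closer than $R$ are independent with density $f/U$ on $S(z,R)$. Let $\xi_1,\ldots,\xi_{k-1}$ be their kernel values, whose conditional mean is $\mu=R^p\phi(R)/U$. Let $\xi_k$ be the kernel value of the $k$th neighbor. Then

$$f_n(z)-\phi(R)=\frac1{nR^p}\Big\{\sum_{i<k}(\xi_i-\mu)+\xi_k\Big\}+\phi(R)\Big(\frac{k-1}{nU}-1\Big). \tag{2.3}$$

At a Lebesgue point, $H(r)/(cr^p)$ and $\phi(r)$ tend to $f(z)$ as $r\to0$. So in probability $R\to0$, $k/(nR^p)\to cf(z)$, and the conditional variance of $\xi_1$ tends to $c^{-1}\int K^2-c^{-2}$.

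Multiply (2.3) by $k^{1/2}$. Since the $\xi_i$ are bounded, the conditional characteristic function of the first term converges in probability to that of $N(0,f^2(z)(c\int K^2-1))$. The second term is a function of $R$, and by (2.2) its limit law is $N(0,f^2(z))$. The two are therefore asymptotically independent, and their variances add. ∎

THEOREM 1. *Let the norm satisfy (2.1). Suppose either that $K$ is Lipschitz on $R^p$ and $f$ is arbitrary, or that $K$ is uniform and $f$ is bounded. Then at almost every $z$, (1.2) holds for every sequence satisfying (1.1).*

PROOF. Let $\bar Mh(z)$ be the supremum of the averages of $|h|$ over the shells $\{r<\|x-z\|\le r'\}$. For continuous $h\ge0$ we have $\bar Mh\le Mh$. If $h_j\to h$ in $L^1$, then $\bar Mh\le\liminf\bar Mh_j$. Hence (2.1) holds for $\bar M$ and every integrable $h$ with $0\le h\le1$. Now approximate by continuous functions, as in the proof of Lebesgue's theorem. It follows that the shell averages of a bounded integrable function converge to its value at $z$ as $r'\to0$, uniformly in $r<r'$, for $\lambda$-almost every $z$.

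Suppose that $K$ is uniform and $f$ bounded. Applying this to the shell between $R$ and $r_n$ gives

$$nU/k-1=(1+o_P(1))\{(R/r_n)^p-1\}.$$

Since $g_n(z)=\phi(r_n)(r_n/R)^p$ and $\phi(r_n)\to f(z)$, (1.2) follows from (2.2).

Suppose that $K$ is Lipschitz. Apply the convergence of shell averages to $\min(f,1)$. Almost every $z$ is then a Lebesgue point at which, for all small $r<r'$,

$$H(r')-H(r)\ge C^{-1}(r'^p-r^p),\qquad H(r)\le Cr^p .$$

Thus $(\log H)'\ge1/(Cr)$ almost everywhere near $0$, and (2.2) gives $\log(R/r_n)=O_P(k^{-1/2})$.

Write $K_r(x)=r^{-p}K(x/r)$. For $r\le r'\le2r$, the function $K_{r'}-K_r$ has integral zero, vanishes outside $S(0,r')$, and is bounded by $Cr'^{-p}\log(r'/r)$. Therefore

$$|\phi(r')-\phi(r)|\le C\log(r'/r)\;r'^{-p}\int_{S(z,r')}|f-f(z)|\,d\lambda .$$

So $\phi(R)-\phi(r_n)=o_P(k^{-1/2})$, and Lemma 1 applies. ∎

**3. *The maximal inequality, norms of low power.*** No smoothness of $\Sigma$ is assumed in this section.

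THEOREM 2. *If $p\ge3$ and the norm is convex of power $s<p^2-p-1$, then (2.1) holds.*

Put $d=p-1$. The sphere $\Sigma$ is covered by finitely many pieces of the following kind. After a rotation, the piece is the graph of a convex Lipschitz function $F$ over a cube $I_0\subset R^d$ whose side is a power of 2, and $F$ is defined on a neighborhood of $I_0$. On such a piece $\nu\le C\,dt$. If $\alpha_i$ is a subgradient of $F$ at $t_i$, then convexity and (1.3) give

$$\tfrac14(\alpha_1-\alpha_2)\cdot(t_1-t_2)\ \ge\ \frac{F(t_1)+F(t_2)}2-F\Big(\frac{t_1+t_2}2\Big)\ \ge\ C^{-1}|t_1-t_2|^s. \tag{3.1}$$

It suffices to treat the averages

$$A_rh(z)=\int_{I_0}h\big(z+r(t,F(t))\big)\,dt .$$

We begin with a single band of frequencies.

LEMMA 2. *Under the conditions of Theorem 2 there is an $\varepsilon>0$ such that the following holds for all small $\delta$. If $h\in L^2$, $|h|\le1$, and $\hat h$ is supported in $\{1/2\le\delta|\xi|\le2\}$, then*

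$$\lambda\Big\{z:\sup_{1\le r\le2}|A_rh(z)|>\delta^\varepsilon\Big\}\le\delta^\varepsilon\|h\|_2^2 .$$

PROOF. Put $\eta=\delta^{2\varepsilon}$. Constants $C$ do not depend on $\varepsilon$, $\delta$ or $h$. We take $\varepsilon$ small and then $\delta$ small. By Bernstein's inequality, $|\nabla h|\le C/\delta$.

*Step 1: flat pieces.* Consider dyadic subcubes of $I_0$ of side at most a small fixed power of 2, say $b_0$. Call a cube $q$ of side $b$ *flat* if it contains a point $t_q$ with

$$F(t_q+3db\,e_i)+F(t_q-3db\,e_i)-2F(t_q)\le\delta\eta,\qquad i=1,\ldots,d,$$

where the $e_i$ are the coordinate vectors. By (3.1), no cube of side $b_0$ is flat. Since $F$ is Lipschitz, every cube of side less than $\delta\eta/C$ is flat. So the maximal flat cubes partition $I_0$ and have $O(\log(1/\delta))$ sizes. From now on $q$ denotes one of them, and $|q|$ its volume.

Let $a_q(t)=\alpha_q\cdot t-\beta_q$ be a supporting affine function of $F$ at $t_q$. Then $0\le F-a_q\le\delta\eta$ on the convex hull of the points $t_q\pm3db\,e_i$, and this hull contains the $b$-neighborhood of $q$. Consequently every subgradient of $F$ on $q$ is within $\delta\eta/b$ of $\alpha_q$.

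We claim that for each size $b$, each $\alpha\in R^d$ and each $\kappa\ge\delta\eta/b$,

$$\sum_{q\text{ of side }b:\ |\alpha_q-\alpha|\le\kappa}|q|\ \le\ C\,\frac{b^2\kappa}{\delta\eta}\,\kappa^{(p-2)/(s-1)}. \tag{3.2}$$

On the union $V$ of these cubes all subgradients are within $2\kappa$ of $\alpha$. By (3.1), $V$ has diameter at most $C\kappa^{1/(s-1)}$.

Each $t\in V$ lies in a parent cube which is not flat. So for some $i$, the derivative $\partial_iF$ increases by at least $\delta\eta/(6db)$ along the segment joining $t\pm6db\,e_i$. Fix $i$ and a line parallel to $e_i$, and take $m$ such points on it, more than $12db$ apart. Their segments are disjoint, while $\partial_iF$ increases by at most $4\kappa$ between the first point and the last. Hence $m\le2+24db\kappa/(\delta\eta)$. The points of the line belonging to the index $i$ therefore have total length at most $Cb^2\kappa/(\delta\eta)$. Integrating over the other $p-2$ coordinates and summing over $i$ gives (3.2).

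*Step 2: localization in frequency.* Let $\varphi$ be a Schwartz function on $R^d$ with integral 1 and with $\hat\varphi$ supported in the unit ball. For $q$ of side $b$, put

$$h_q(x)=\int h\big(x+\eta b(t,\alpha_q\cdot t)\big)\varphi(t)\,dt,\qquad u_q(z,r)=\frac1{|q|}\int_qh_q\big(z+r(t,a_q(t))\big)\,dt .$$

Then $|u_q|\le C$. Let $1\le r\le2$. Replacing $F$ by $a_q$ changes the integrand of $A_rh$ on $q$ by $O(\eta)$. Replacing $h$ by $h_q$ then amounts to averaging over the translates $q+\eta bt/r$ with weight $\varphi(t)$, and changes the integral by $O(\eta|q|)$. Hence

$$\Big|A_rh(z)-\sum_q|q|\,u_q(z,r)\Big|\le C\eta .$$

By (3.2) with $\kappa=C$, the cubes of side less than $\delta^{2/3}$ have total volume at most $C\delta^{1/3}/\eta\le C\eta$. For $b\ge\delta^{2/3}$, let $Y_b$ be the set of $(z,r)\in R^p\times[1,2]$ at which the cubes of side $b$ with $|u_q(z,r)|\ge\eta$ have total volume at least $\eta$. Outside all the $Y_b$ we have $|A_rh|\le C\eta\log(1/\delta)$. Thus

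$$\{(z,r):|A_rh(z)|>\delta^\varepsilon/2\}\subset\bigcup_bY_b. \tag{3.3}$$

Fix $b\ge\delta^{2/3}$, and until Step 5 consider only cubes of this side. If $\hat h_q(\xi)\ne0$, then $|\xi'+\xi_p\alpha_q|\le1/(\eta b)$. Since $1/(\eta b)=o(1/\delta)$, this forces $|\xi_p|\ge1/(C\delta)$, and so $|\alpha_q+\xi'/\xi_p|\le C\delta/(\eta b)$. Plancherel's theorem and (3.2) give

$$\sum_q|q|\,\|h_q\|_2^2\le\eta^{-C}\,b\mu\,\|h\|_2^2,\qquad \mu=(\delta/b)^{(p-2)/(s-1)}. \tag{3.4}$$

*Step 3: transversality.* Associate with $q$ the linear form $L_q(z,r)=z_p-\alpha_q\cdot z'-\beta_qr$ on $R^{p+1}$, and put $\sigma=\eta^{3s}$. We show that for every unit vector $w=(w',w_p,w_0)$,

$$\sum_{q:\ |L_q(w)|\le\sigma}|q|\le C\sigma^{1/(2s)}\le\eta/2. \tag{3.5}$$

We may assume that $w_0\ge0$. At points where $F$ is differentiable, put

$$e(t)=w'+w_0t,\qquad \ell(t)=w_p+w_0F(t)-\nabla F(t)\cdot e(t).$$

On $q$ we have $|\ell-L_q(w)|\le C\delta^{1/3}\le\sigma$. So it suffices to bound the volume of $\{|\ell|\le2\sigma\}$. This set is empty unless $|w'|+w_0\ge1/C$. In that case $\{t\in I_0:|e(t)|\le\sigma^{1/2}\}$ has diameter at most $C\sigma^{1/2}$, and may be discarded.

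If $t_2-t_1$ is a positive multiple of $e(t_1)$, direct calculation gives

$$\ell(t_1)-\ell(t_2)=\{\nabla F(t_2)-\nabla F(t_1)\}\cdot e(t_1)+w_0\{F(t_1)-F(t_2)-\nabla F(t_2)\cdot(t_1-t_2)\}.$$

The last term is nonnegative, and by (3.1) the first is at least $C^{-1}|e(t_1)|\,|t_2-t_1|^{s-1}$. So what remains of $\{|\ell|\le2\sigma\}$ meets each flow line of $e$ in a set of diameter at most $C\sigma^{1/(2s)}$. The flow lines are parallel lines, or rays from a common point. Integration in rectangular or polar coordinates proves (3.5).

Call $(q_0,\ldots,q_p)$ *transversal* if $|\det(L_{q_0},\ldots,L_{q_p})|\ge\sigma^{p+1}$. At a point of $Y_b$, choose cubes with $|u_q|\ge\eta$ one after another. At each stage take a unit vector $w$ annihilated by the forms already chosen, and require $|L_q(w)|>\sigma$. By (3.5), the eligible cubes always have total volume at least $\eta/2$. Therefore

$$\sum_{\text{transversal}}\ \prod_{i=0}^p|q_i|\,|u_{q_i}|^2\ \ge\ (\eta^3/2)^{p+1}\qquad\text{on }Y_b. \tag{3.6}$$

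*Step 4: a local estimate.* Divide $R^p\times[1,2]$ into cubes $\Delta$ of side $b$. For $(z,r)\in\Delta$ and $t\in q$, the point $z+r(t,a_q(t))$ lies in a ball $B_q(\Delta)$ of radius $Cb$. The center of this ball is the value of $z+r(t_q,F(t_q))$ at the center of $\Delta$. Put

$$E_q(\Delta)=b^{-p}\int_{B_q(\Delta)}|h_q|^2\,d\lambda,\qquad E(\Delta)=\sum_q|q|\,E_q(\Delta).$$

The same point lies on the hyperplane $x_p-\alpha_q\cdot x'=L_q(z,r)$. By the Cauchy–Schwarz inequality, $|u_q|^2\le G_q(L_q(z,r))$ on $\Delta$, where

$$G_q(y)=b^{-d}\int\big(1_{B_q(\Delta)}|h_q|^2\big)(x',\alpha_q\cdot x'+y)\,dx',\qquad\int G_q(y)\,dy=b\,E_q(\Delta).$$

For a transversal family, use the forms $L_{q_i}$ as coordinates. Fubini's theorem gives

$$\int_\Delta\prod_i|u_{q_i}|^2\le\sigma^{-(p+1)}b^{p+1}\prod_iE_{q_i}(\Delta).$$

With (3.6), this yields

$$\operatorname{vol}(Y_b\cap\Delta)\le\eta^{-C}b^{p+1}E(\Delta)^{p+1}. \tag{3.7}$$

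*Step 5: summation.* The cubes $\Delta$ form $1/b$ layers, and for fixed $q$ the balls $B_q(\Delta)$ of one layer have bounded overlap. By (3.4), there is a constant $C_1$ with

$$\sum_\Delta b^{p+1}E(\Delta)\le\eta^{-C_1}b\mu\|h\|_2^2 .$$

Call $\Delta$ *heavy* if $E(\Delta)>\eta^{-C_1-1}\mu$. The projections of the heavy cubes on $R^p$ have total measure at most $\eta\|h\|_2^2$. By (3.7), the part of $Y_b$ outside the heavy cubes has volume at most

$$\eta^{-C}b\mu^{p+1}\|h\|_2^2=\eta^{-C}\delta\,(\delta/b)^{\chi}\|h\|_2^2,\qquad\chi=\frac{(p-2)(p+1)}{s-1}-1 .$$

The hypothesis $s<p^2-p-1$ says exactly that $\chi>0$. Also $\delta/b\le\delta^{1/3}$.

Finally, if $\sup_r|A_rh(z)|>\delta^\varepsilon$, the bound on $\nabla h$ shows that $|A_rh(z)|>\delta^\varepsilon/2$ on an interval of $r$ of length $\delta\eta$. Either $z$ lies under a heavy cube of some size, or by (3.3) this whole interval is counted in the volumes just estimated. Summing over $b$, we find that such $z$ have measure at most

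$$C\log(1/\delta)\,\big(\eta+\eta^{-C}\delta^{\chi/3}\big)\|h\|_2^2 .$$

For small $\varepsilon$ and $\delta$ this is at most $\delta^\varepsilon\|h\|_2^2$. ∎

PROOF OF THEOREM 2. Let $h$ be as in (2.1). Let $P_{\le j}$ and $P_j$ be smooth Littlewood–Paley projections to $|\xi|\le2^{j+1}$ and $2^{j-1}\le|\xi|\le2^{j+1}$. Then $|P_jh|\le C_0$ and $\sum_j\|P_jh\|_2^2\le C\int h$. Choose $m_0$ so large that Lemma 2 holds for $\delta<2^{-m_0}$ and that $C_0\sum_{m>m_0}2^{-m\varepsilon}<\gamma/2$. For $2^{-j}\le r\le2^{1-j}$ write

$$A_rh=A_rP_{\le j+m_0}h+\sum_{m>m_0}A_rP_{j+m}h .$$

The first term is bounded by a multiple, depending on $m_0$, of the Hardy–Littlewood maximal function of $h$. That bound exceeds $\gamma/2$ on a set of measure at most $C_\gamma\int h$.

By Lemma 2 and a change of scale, $|A_rP_{j+m}h|\le C_02^{-m\varepsilon}$ for all these $r$, except on a set of measure at most $C2^{-m\varepsilon}\|P_{j+m}h\|_2^2$. Summed over all $j$ and all $m>m_0$, these measures total at most $C\int h$. This proves the inequality for $\sup_r A_rh$, and adding the pieces of $\Sigma$ gives (2.1). ∎

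The passage to transversal families in Step 3 follows an idea of Bourgain and Guth [4]. No induction on scales is needed here, because $h$ is bounded and the nontransversal pieces have small area.

**4. *Packing spheres, polyhedral norms and norms of high power.*** Call a norm *packable* if for every $\varepsilon>0$ there is an open set $G$ with two properties: it meets each unit cube in measure at most $\varepsilon$, and for every $y\in R^p$ it contains a sphere $y+\rho\Sigma$ with $1\le\rho\le2$.

We build $G$ from slabs. If $\ell$ is a nonzero linear form and $0<\omega\le1$, then

$$\{x:\operatorname{dist}(\ell(x),\omega Z)<\eta\}\quad\text{meets each unit cube in measure at most }C\eta/\omega. \tag{4.1}$$

Here $C$ depends only on a lower bound for the largest coefficient of $\ell$.

THEOREM 3. (a) *Every polyhedral norm is packable.* (b) *If $p\ge2$ and $s>p^2+p$, there is a packable norm which is convex of power $s$.*

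Part (a) uses the nested periodic sets of [6, Section 3], there attributed to Davies, Marstrand and Taylor. The shape of the body in (b) was suggested by Valtr's parabolic norm with many unit distances [14].

PROOF. (a) Write $\|x\|=\max_{i\le N}\ell_i(x)$. Take $0<\eta<1/2$, and let $G$ be the union of the sets $\{\operatorname{dist}(\ell_i(x),\eta^iZ)<\eta^{i+1}\}$. By (4.1), $G$ meets unit cubes in measure at most $CN\eta$. Given $y$, choose open intervals $(1,2)\supset J_1\supset\cdots\supset J_N$ such that $J_i$ has length $2\eta^{i+1}$ and

$$\operatorname{dist}(\ell_i(y)+\rho,\eta^iZ)<\eta^{i+1}\quad\text{for }\rho\in J_i.$$

This is possible because the preceding interval has length at least $2\eta^i$. If $\|x-y\|=\rho\in J_N$, then $\ell_i(x)=\ell_i(y)+\rho$ for some $i$, and so $x\in G$.

(b) *A convex function.* Put $T_j=2^{j!}$ and $b_1=1$, and let $b_{j+1}$ be the largest power of 2 not exceeding $T_j^{2-s}$. Note that $b_j=T_j^{-o(1)}$. For $t\in R^{p-1}$ define

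$$\Pi_j(t)=\max_{a\in T_j^{-1}Z^{p-1}}(2a\cdot t-|a|^2),$$

$$F=\sum_{j\ge1}(b_j-b_{j+1})\Pi_j,\qquad F_J=\sum_{j<J}(b_j-b_{j+1})\Pi_j+b_J\Pi_J .$$

Since $0\le|t|^2-\Pi_j(t)\le p/(4T_j^2)$, we have $|t|^2-p\le F(t)\le|t|^2$ and

$$|F-F_J|\le p\,b_{J+1}T_J^{-2}\le p\,T_J^{-s}. \tag{4.2}$$

The quantity $\frac12\{\Pi_j(t+u)+\Pi_j(t-u)\}-\Pi_j(t)$ is nonnegative, and it is at least $|u|^2/2$ when $T_j|u|\ge\sqrt p$. Let $J$ be the first such index. For bounded $u$ we have $b_J\ge C^{-1}|u|^{s-2}$, and so

$$\tfrac12\{F(t+u)+F(t-u)\}-F(t)\ge b_J|u|^2/2\ge C^{-1}|u|^s. \tag{4.3}$$

*The norm.* At level $J$ write $T=T_J$ and

$$Q=T^{p-1}b_J^{-2},\qquad Q_1=\cdots=Q_{p-1}=TQ,\qquad Q_p=Q,\qquad N=Q_1\cdots Q_p .$$

Let $v^{(J)}$ have $i$th coordinate $1/(TQ_1\cdots Q_i)$ for $i<p$ and last coordinate $1/(T^2N)$. Put $v=(0,\ldots,0,p)+\sum_Jv^{(J)}$, so that $v_p>F(v')$. Define

$$D(x)=x_p+v_p-F(x'+v'),\qquad B=\{x:D(x)\ge0,\ D(-x)\ge0\}.$$

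The set $B$ is compact, convex and symmetric, with $0$ in its interior. We take it as the unit ball.

For $x,y\in B$ we have $D(x)+D(y)\ge|D(x)-D(y)|\ge(|x_p-y_p|-C|x'-y'|)_+$. Hence (4.3) gives

$$D\Big(\frac{x+y}2\Big)\ge\tfrac12\big(|x_p-y_p|-C|x'-y'|\big)_++C^{-1}|x'-y'|^s\ge C^{-1}|x-y|^s .$$

The same bound holds at $-(x+y)/2$. So $B$ contains a Euclidean ball of radius $C^{-1}|x-y|^s$ about $(x+y)/2$, which proves (1.3).

*Packing half of the sphere.* Let $\Sigma_+=\Sigma\cap\{D=0\}$, so that $\Sigma=\Sigma_+\cup(-\Sigma_+)$. We prove the following claim.

> Given $\varepsilon>0$ and $0<L\le1$, there are $\eta>0$ and an open set $G$, meeting unit cubes in measure at most $\varepsilon$, such that for every $y$, each subinterval of $[1,2]$ of length $L$ contains an interval of length $\eta$ on which $y+\rho\Sigma_+\subset G$.

Take $J$ large and put

$$\Lambda=T^{-1}Z^{p-1}\times T^{-2}Z,\qquad\omega=\frac L{2N},\qquad\eta=\frac\omega{T^2Q}.$$

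As $J\to\infty$, we have $Q=T^{p-1+o(1)}$ and $N=T^{p^2-1+o(1)}$. Therefore

$$\eta=T^{-p^2-p-o(1)}\ge T^{-s}. \tag{4.4}$$

The terms of $v$ preceding $v^{(J)}$ are dyadic rationals with denominators at most $T_{J-1}^C\le T$, so they belong to $\Lambda$. The terms following it total at most $C/T_{J+1}\le\eta$.

For any $x\in R^p$, any $N$ consecutive integers include an $m$ for which $x-mv^{(J)}$ is within $1/(T^2Q)$ of $\Lambda$ in every coordinate. To find it, choose the residue of $m$ modulo $Q_1$, then modulo $Q_1Q_2$, and so on. At the $i$th stage the available values of $m/(Q_1\cdots Q_i)$ are spaced $1/Q_i$ apart modulo 1, which gives the required accuracy in the $i$th coordinate.

Apply this with $x=y/\omega$, taking $m\omega$ in the left half of the given interval. Then for $m\omega\le\rho\le m\omega+\eta$,

$$\operatorname{dist}(y-\rho v,\ \omega\Lambda)\le C\eta,\qquad\operatorname{dist}(\rho,\ \omega Z)\le\eta. \tag{4.5}$$

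The function $F_J$ is affine on each cube of the grid $(2T)^{-1}Z^{p-1}$. On the bounded set of $t$ that concerns us, it thus has at most $CT^{p-1}$ pieces $\alpha\cdot t-\beta$. Their coefficients are bounded, with $\alpha\in b_JT^{-1}Z^{p-1}$ and $\beta\in b_JT^{-2}Z$.

A point of $y+\rho\Sigma_+$ has the form $x=y-\rho v+\rho(t,F(t))$. Take the piece in force at $t$, and put $\ell(x)=x_p-\alpha\cdot x'$. By (4.2),

$$\ell(x)=\ell(y-\rho v)-\rho\beta+O(T^{-s}).$$

By (4.4) and (4.5), this implies

$$\operatorname{dist}\big(\ell(x),\ \omega b_JT^{-2}Z\big)<C\eta .$$

Let $G$ be the union, over the pieces, of the sets defined by the last inequality. By (4.1), it meets unit cubes in measure at most $CT^{p-1}/(Qb_J)=Cb_J$. This tends to zero, and the claim is proved.

*Packing the whole sphere.* Apply the claim with $L=1$ to obtain $G_1$ and $\eta_1$. Apply it again with $L=\eta_1$ to obtain $G_2$. For every $y$ there is then a $\rho\in[1,2]$ with $y+\rho\Sigma_+\subset G_1$ and $-y+\rho\Sigma_+\subset G_2$. Hence $y+\rho\Sigma\subset G_1\cup(-G_2)$. ∎

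**5. *Failure of asymptotic normality, general case.*** From here on $k(n)$ is nondecreasing. Let $\mathcal D$ be the set of densities bounded by 1, which is complete in the $L^1$ distance. A property holds for *typical* $f$ if it holds outside a subset of $\mathcal D$ of the first category. By Baire's theorem such $f$ are dense in $\mathcal D$.

Put $I=[0,1)^p$. A *pattern* is a Borel function $w$ with $0\le w\le1$ and period 1 in each coordinate. Write $W_y(r)=\int_{S(y,r)}w\,d\lambda$. Fix $y$, a number $a>0$, and a radius $\rho$ with $0<W_y(\rho)<W_y(2\rho)$. For small $\tau>0$, consider any density $f$ and point $z$ such that

$$f(z+\tau x)=a\,w(y+x)\qquad\text{for }\|x\|\le2\rho. \tag{5.1}$$

Let $n=n(\tau)$ be the least integer with $k(n)/n\le a\tau^pW_y(\rho)$. Monotonicity of $k$ gives $k/n\le a\tau^pW_y(\rho)<k/(n-1)$. Also $H(\tau r)=a\tau^pW_y(r)$ for $r\le2\rho$. So (2.2) shows that as $\tau\to0$, uniformly in such $f$ and $z$, we have $P\{R\le2\tau\rho\}\to1$ and

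$$\mathcal L\big\{k^{1/2}\log\big(W_y(R/\tau)/W_y(\rho)\big)\big\}\to N(0,1). \tag{5.2}$$

LEMMA 3. *Let $\mathcal O_n$ be sets of laws on the line, open in total variation. Suppose that for every $\varepsilon>0$ there are a pattern with $\int_Iw>1-\varepsilon$ and a Borel set $\Gamma\subset I$ with $\lambda(\Gamma)>1-\varepsilon$, such that each $y\in\Gamma$ has a radius $\rho$ as above with this property: for every $a>0$ and all small $\tau$, (5.1) implies $\mathcal L\{f_{n(\tau)}(z)\}\in\mathcal O_{n(\tau)}$. Then for typical $f$ and almost every $z$, $\mathcal L\{f_n(z)\}\in\mathcal O_n$ for infinitely many $n$.*

PROOF. Let $A_m(f)$ be the set of $z$ such that $\mathcal L\{f_n(z)\}\in\mathcal O_n$ for some $n\ge m$. Since $f_n(z)$ is a fixed function of the $X_i-z$, its law is continuous in $(f,z)$ in total variation. So $A_m(f)$ is open, and by Fatou's lemma $\int_{A_m(f)}f$ is lower semicontinuous in $f$. The sets

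$$\mathcal V_m=\Big\{f\in\mathcal D:\int_{A_m(f)}f>1-1/m\Big\}$$

are therefore open. As $A_m(f)$ decreases with $m$, it suffices to show that each $\mathcal V_m$ is dense.

Let $f_0$ be a density which is a finite combination of indicators of dyadic cubes, with $\max f_0<1$. Such $f_0$ are dense in $\mathcal D$. For $\tau=2^{-j}$ small, put

$$f^\tau(x)=f_0(x)\,w(x/\tau)\Big/\int_Iw .$$

When $\varepsilon$ is small, $f^\tau\in\mathcal D$ and $\|f^\tau-f_0\|_1\le2\varepsilon$.

Fix $y\in\Gamma$ and consider the points $z=\tau(i+y)$, $i\in Z^p$, at which $f_0>0$. All but a vanishing fraction of them satisfy (5.1) for $f^\tau$, with one of finitely many values of $a$. Hence

$$\sum_i\tau^pf_0(\tau(i+y))\,1\{\tau(i+y)\in A_m(f^\tau)\}\to1 .$$

Integration over $y\in\Gamma$ gives $\liminf\int_{A_m(f^\tau)}f^\tau\ge1-3\varepsilon$. So $f^\tau\in\mathcal V_m$ for small $\varepsilon$ and $\tau$. ∎

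THEOREM 4. *Let the norm be packable, let $K$ be continuous and positive at $0$, and let $k(n)$ be nondecreasing and satisfy (1.1). Then for typical $f\in\mathcal D$ and almost every $z$, there are $n_j\to\infty$, $m_j$ and $d_j$ with $k(n_j)^{1/2}d_j\to\infty$ such that $(f_{n_j}(z)-m_j)/d_j$ converges in law to the distribution with mass $1/2$ at each of $\pm1$. In particular, no centering and scaling make $f_n(z)$ asymptotically normal.*

PROOF. Take $G$ as in the definition of packability, with $\varepsilon$ small. Put $G_0=G/L$ for a large integer $L$. Let $\Gamma_0$ be the set of points of density $y$ of the complement of $G_0$ for which $S(y,3/L)\subset I$. Then $\lambda(\Gamma_0)\ge1-\varepsilon-C/L$.

For $y\in\Gamma_0$, consider the continuous function $r\mapsto\lambda\{S(y,r)\setminus G_0\}$. It is positive for $r>0$. It is constant on some subinterval of $(0,2/L)$, because the open set $G_0$ contains a sphere about $y$. It is larger at $3/L$ than at $2/L$, because $\varepsilon$ is small. So it has a maximal interval of constancy $[\rho_1,\rho_2]$ with $0<\rho_1<\rho_2<3/L$. To make the choice measurable in $y$, enumerate the rationals of $(0,2/L)$ and use the first one which is interior to such an interval.

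Let $q_1,q_2,\ldots$ be the dyadic subcubes of $I$, and let $\zeta_1,\zeta_2,\ldots$ be independent and uniform on $(0,1)$. Define a pattern on $I$ by

$$w=(1-1_{G_0})\Big(1-\varepsilon\sum_j2^{-j}\zeta_j1_{q_j}\Big),$$

and put

$$\Delta(y)=\int(K_{\rho_1}-K_{\rho_2})(y-x)\,w(x)\,dx .$$

The function $(K_{\rho_1}-K_{\rho_2})(y-x)(1-1_{G_0}(x))$ is supported in $I$, and is positive at all $x\notin G_0$ close to $y$. So its integral over some $q_j$ is nonzero. Then $\Delta(y)$ is a nonconstant affine function of $\zeta_j$, and is nonzero with probability one. By Fubini's theorem we can fix the $\zeta_j$ so that $\Delta\ne0$ on a subset $\Gamma$ of $\Gamma_0$ of full measure. Note that $\int_Iw\ge1-2\varepsilon$.

For $y\in\Gamma$ take $\rho=\rho_2$. The set of $r$ with $W_y(r)=W_y(\rho)$ is exactly $[\rho_1,\rho_2]$. By (5.2), $W_y(R/\tau)$ tends to $W_y(\rho)$ in probability, and falls on either side of it with probability tending to $1/2$. Thus $R/\tau$ converges in law to the distribution with equal masses at $\rho_1$ and $\rho_2$.

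It follows that $k/(nR^p)$ and $\phi(R)$ are bounded in probability, so (2.3) gives $f_n(z)-\phi(R)\to0$ in probability. Moreover $\phi(\tau r)=a\int K_r(y-x)w(x)\,dx$ is continuous in $r\in(0,2\rho]$. Hence $f_{n(\tau)}(z)$ converges in law to a distribution with equal masses at two points a distance $a|\Delta(y)|>0$ apart.

For an integer $j\ge3$, let $\mathcal O_n$ consist of the laws which, for some $m$ and some $d>jk^{-1/2}$, give mass greater than $1/2-1/j$ to each of the open intervals of radius $d/j$ about $m\pm d$. We have verified the hypothesis of Lemma 3 for these sets. Intersecting over $j$ gives the first assertion. The second follows from the convergence of types theorem. ∎

Theorems 3 and 4 together prove (B). Along the sequence $n_j$, which depends on $z$, an interval $f_n(z)\pm Ck^{-1/2}$ covers any nonrandom target with probability at most $1/2+o(1)$. Yet by Lemma 1 the estimator remains consistent.

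Comparison with Theorem 1 shows that a packable norm violates (2.1), so its maximal operator is unbounded on every $L^q$ with $q<\infty$. The $\ell_s$ norm has the same power of convexity as the norm of Theorem 3(b), and it satisfies (2.1).

**6. *A converse, uniform kernel case.*** For $g_n$, the inequality (2.1) identifies the good norms exactly. The random translations in the proof are borrowed from Stein's continuity principle [12].

THEOREM 5. *Let $k(n)$ be nondecreasing and satisfy (1.1). Then $g_n$ satisfies (1.2) almost everywhere for every bounded density if and only if the norm satisfies (2.1). If (2.1) fails, then for typical $f\in\mathcal D$ and almost every $z$ there are no constants $m_n$ with $\mathcal L\{k^{1/2}(g_n(z)-m_n)\}\to N(0,f^2(z))$.*

PROOF. Sufficiency is part of Theorem 1. Suppose that (2.1) fails for some $\gamma$, necessarily less than 1. For every $\kappa>0$ there are then an $h$ as in (2.1) and a compact set $E\subset\{Mh>\gamma\}$ with $\int h<\kappa\lambda(E)$. After a dilation and translation, $E$ and the support of $h$ lie in the interior of $I$. Extend $h$ periodically.

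For large $L$, let $h^*$ be the maximum of $\lceil L/\lambda(E)\rceil$ independent uniform translates of $h$. Then $\int_Ih^*\le(L+1)\kappa$. The part of $I$ missed by the corresponding periodic translates of $E$ has expected measure at most $e^{-L}$. Fix translates which do at least this well.

Take $L$ large and then $\kappa$ small. By the Hardy–Littlewood inequality, all $y\in I$ outside a set of arbitrarily small measure have two properties. Every average of $h^*$ over a ball about $y$ is at most $\gamma/4$, and the $\nu$-average of $h^*$ over some sphere $y+\rho\Sigma$ exceeds $\gamma$.

Use this $\rho$ and the continuous positive pattern $w=1-h^*/2$. The ratio of the sphere average of $w$ to its ball average is

$$\vartheta=\frac{\rho W_y'(\rho)}{pW_y(\rho)},\qquad0<\vartheta\le\vartheta_0=\frac{1-\gamma/2}{1-\gamma/8}<1 .$$

By (5.2) and the delta method, $k^{1/2}\log g_n(z)$, suitably centered, tends in law to $N(0,\vartheta^{-2})$ as $\tau\to0$. Let $\Phi$ be the standard normal df. The quantity

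$$\sup_mP\{|k^{1/2}\log g_n(z)-m|\le1\} \tag{6.1}$$

then tends to $2\Phi(\vartheta)-1$. Fix a number strictly between $2\Phi(\vartheta_0)-1$ and $2\Phi(1)-1$. The laws for which (6.1) is less than this number form a set open in total variation. By Lemma 3, for typical $f$ and almost every $z$, (6.1) is less than this number for infinitely many $n$.

On the other hand, $g_n(z)\to f(z)>0$ in probability at almost every $z$. If constants $m_n$ existed at such a point, $k^{1/2}\log(g_n(z)/m_n)$ would tend in law to $N(0,1)$. Then (6.1) would tend to $2\Phi(1)-1$, a contradiction. ∎
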